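\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{On the Limit Sets of mSGD and AdaGrad\\ for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum SGD (mSGD) and AdaGrad are standard methods for minimizing a non-convex loss from noisy gradients. Their general convergence guarantee says that the iterates approach a connected set of stationary points. We determine which compact sets can be the limit set, and hence how far this guarantee can be improved. First, under Robbins--Monro step sizes, the limit sets of mSGD are exactly the nowhere dense connected ones. Second, with step sizes $n^{-\gamma}$ on $C^\infty$ losses, they are exactly the connected ones that form the boundary of a single component of their complement. All of these already occur without noise. On $C^k$ losses this restriction has a sharp threshold: it holds if $\gamma>k/(2k-2)$, and it fails with additive Gaussian noise if $\gamma<k/(2k-2)$. Third, AdaGrad obeys no restriction beyond connectedness. Every compact connected set is its almost sure limit set on some $C^\infty$ loss with Gaussian noise.
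\end{abstract}

\section{Introduction}

Training a model usually means minimizing a loss $g:\R^N\to\R$ whose gradient is too expensive to compute. At step $n$ one observes instead $G_n=\nabla g(\theta_n)+w_n$, where $w_n$ is centered noise. Stochastic gradient descent (SGD) is the recursion $\theta_{n+1}=\theta_n-\epsilon_nG_n$ with step sizes $\epsilon_n>0$ \citep{RM}. Adding the momentum of \citet{Pol} gives mSGD,
\begin{equation}\label{msgd}
v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n,\qquad v_0=0,
\end{equation}
with a fixed $\alpha\in[0,1)$. Letting the observed gradients set the step size gives the norm form of AdaGrad \citep{SM,DHS},
\begin{equation}\label{ada}
S_n=S_{n-1}+|G_n|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}G_n,\qquad S_0=0,\quad\alpha_0>0.
\end{equation}

The convergence theorems of \citet{JXH} reach the same conclusion for both methods: almost surely, the iterates approach a connected set of stationary points. This set cannot be replaced by a point, since gradient descent can spiral onto a circle. That example leaves open what else can be said. Can the iterates fill a ball, or a Sierpi\'nski carpet? Does noise create limit sets that the noise-free method cannot have? Do the two algorithms have the same limit sets?

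We answer these questions with matching restrictions and examples.
\begin{itemize}
\item The limit set of a bounded mSGD trajectory is nowhere dense, and every nowhere dense compact connected set occurs (Theorem~\ref{t1}).
\item If the loss is smooth enough relative to the step sizes, the limit set is the boundary of one component of its complement, and every compact connected set of this kind occurs (Theorem~\ref{t2}). We find the exact exponent in this trade-off (Theorem~\ref{t3}). It does not depend on the momentum or the dimension.
\item Every compact connected set is an almost sure limit set of AdaGrad (Theorem~\ref{t4}).
\end{itemize}

Section~2 reviews earlier work, Section~3 states the results, and Section~4 lists what remains open. The theorems are proved in the appendix.

\section{Related work}

\textbf{Limit sets of stochastic approximation:} Limit sets of bounded trajectories are connected and internally chain recurrent \citep{Ben}. Conversely, every such compact set is the limit set of an asymptotic pseudotrajectory \citep{BH}. This is the closest earlier characterization. It admits every compact connected set of stationary points, and its perturbations need not be martingale noise with square summable steps. Theorems~\ref{t1} and~\ref{t2} show that the converse fails for the actual algorithm, and they identify what replaces it.

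\textbf{Limit sets of mSGD:} Gradient curves that spiral onto a circle are classical \citep{PdM,AMA}. Under a \L ojasiewicz inequality and suitable step sizes, bounded stochastic trajectories converge to a point \citep{Tad,DK}. For general flows, boundaries of domains are the limit sets in the plane \citep{Vin}, and those of nonrecurrent orbits in higher dimensions \citep{JS}. The class of sets in Theorem~\ref{t2} is the one from that literature. For a flow, the restriction comes from the fact that an orbit cannot cross an invariant set. Noisy iterates can cross it, and we know of no earlier result that decides when this changes the limit set.

\textbf{Limit sets of AdaGrad:} After \citet{JXH}, stability and convergence of the gradients were studied by \citet{JWW}. \citet{BL} show that noise-free AdaGrad can spiral on a Mexican hat function. Motion of SGD along a manifold of minimizers, for small constant steps, appears in \citet{DML} and \citet{LWA}. These works do not determine which sets can be limit sets.

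\section{Main results}

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, $B(x,r)$ is an open ball, and $\F_n$ is the history up to and including $w_n$.

\begin{definition}[Limit set]
The limit set $\Lambda$ is the set of accumulation points of $\{\theta_n\}$. For compact $K$, the event $\{\Lambda=K\}$ is understood to include boundedness of $\{\theta_n\}$.
\end{definition}

\begin{definition}[One-sided continuum]
A continuum is a nonempty compact connected set. A continuum $K$ is one-sided if $K=\partial U$ for some connected component $U$ of $\R^N\setminus K$.
\end{definition}

Points, spheres and the figure eight are one-sided. So is every nowhere dense continuum with connected complement. Every one-sided continuum is nowhere dense. The converse fails for the planar Sierpi\'nski carpet, and for the unit sphere together with its equatorial disk,
\[
\Theta=\{|x|=1\}\cup\{|x|\le1,\ x_N=0\}.
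\]

\subsection{Limit sets of mSGD}

We use the assumptions of \citet{JXH}, with independence relaxed to a martingale condition.

\begin{assum}\label{a1}
The loss $g$ is non-negative and $\nabla g$ is Lipschitz.
\end{assum}
\begin{assum}\label{a2}
$\E[w_n\mid\F_{n-1}]=0$ and $\E[|w_n|^2\mid\F_{n-1}]\le M(1+g(\theta_n))$ for some constant $M$.
\end{assum}
\begin{assum}\label{a3}
The step sizes are positive and non-increasing, with $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$.
\end{assum}

They are in force for all results on mSGD, and all our examples satisfy them. They do not imply boundedness: without noise, the iterates can escape to infinity on $g=1/(1+|x|^2)$. We therefore state restrictions on the event $\mathcal B=\{\sup_n|\theta_n|<\infty\}$.

The usual change of variables for momentum \citep[e.g.][]{YLL} is
\[
\eta_n=\frac{\epsilon_n}{1-\alpha},\qquad D_n=\frac{\alpha v_{n-1}}{1-\alpha},\qquad z_n=\theta_n-D_n .
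\]
It turns \eqref{msgd} into
\begin{equation}\label{zD}
z_{n+1}=z_n-\eta_nG_n,\qquad D_{n+1}=\alpha(D_n+\eta_nG_n).
\end{equation}
Let $t_n=1+\sum_{i<n}\eta_i$ be the elapsed time. The following lemma collects the probabilistic facts that we need.

\begin{lem}\label{basic}
The following hold almost surely on $\mathcal B$.
\begin{enumerate}
\item The sequence $y_n=z_n-\sum_{i\ge n}\eta_iw_i$ is well defined, $|\theta_n-y_n|\to0$, and
\begin{equation}\label{y}
y_{n+1}=y_n-\eta_n\nabla g(\theta_n).
\end{equation}
\item For any fixed $W$ with Lipschitz gradient, $W(\theta_n)+\sum_{i<n}\eta_i\nabla W(\theta_i)\cdot\nabla g(\theta_i)$ converges.
\item If $b>0$ and $\sum\eta_n^2t_n^{2b}<\infty$, then $|\theta_n-y_n|+\eta_n=o(t_n^{-b})$.
\end{enumerate}
\end{lem}

\begin{thm}\label{t1}
(a) Almost surely on $\mathcal B$, the limit set of mSGD is a nowhere dense continuum of stationary points, on which $g$ is constant.

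(b) Let $K$ be any nowhere dense continuum, $\alpha\in[0,1)$ and $\delta>0$. There are a $C^\infty$ loss with zero set $K$, an initial point, step sizes, and noise with $|w_n|\le1$, such that $\P(\Lambda=K)\ge1-\delta$.
\end{thm}

So ``nowhere dense'' is the only property of the limit set that can be added to compactness and connectedness under these assumptions. In (b), Sard's theorem shows that $K$ is a whole connected component of the stationary set. The stochastic gradient is that of a sample loss $g+\xi_nu_n$, with independent random signs $\xi_n$ and deterministic smooth functions $u_n$. It thus has the form required by \citet{JXH}.

\subsection{Limit sets of mSGD with prescribed step sizes}

The step sizes and the noise in Theorem~\ref{t1}(b) are tailored to $K$. We now fix the step sizes in advance. By \emph{Gaussian noise} we mean independent $w_n\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

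\begin{thm}\label{t2}
(a) Let $g\in C^k$ for an integer $k\ge3$, and suppose that
\begin{equation}\label{cond}
\sum_n\epsilon_n^2\,t_n^{2/(k-2)}<\infty.
\end{equation}
Then, almost surely on $\mathcal B$, the limit set of mSGD is one-sided.

(b) Let $K$ be any one-sided continuum. For any $\alpha$, step sizes, initial point and Gaussian noise, there is a $C^\infty$ loss with zero set $K$ such that $\P(\Lambda=K)>0$. For a suitable initial point, this probability can be made to tend to one as $\sigma\to0$, and to equal one without noise.
\end{thm}

Part (a) needs no convexity, no \L ojasiewicz inequality and no condition on the stationary set. The exponent in \eqref{cond} cannot be lowered.

\begin{thm}\label{t3}
Suppose that one of the following holds:
\begin{itemize}
\item $2\le k<\infty$, and $\sum\epsilon_n^2t_n^a=\infty$ for some $a>0$ with $(k-2)a<2$;
\item $k=\infty$, and $\sum\epsilon_n^2t_n^a=\infty$ for every $a>0$.
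\end{itemize}
Then for any $\alpha$, initial point and Gaussian noise, there is a $C^k$ loss such that $\P(\Lambda=\Theta)>0$.
\end{thm}

For $\epsilon_n=\epsilon_1n^{-\gamma}$ we have $t_n\asymp n^{1-\gamma}$ if $\gamma<1$, and $t_n\asymp\log n$ if $\gamma=1$. Substituting gives the following.

\begin{cor}
Let $\epsilon_n=\epsilon_1n^{-\gamma}$ with $1/2<\gamma\le1$. Put $\gamma_k=k/(2k-2)$ for $k\ge2$, and $\gamma_\infty=1/2$. If $\gamma>\gamma_k$, the compact sets that are limit sets of mSGD with positive probability on some $C^k$ loss are exactly the one-sided continua. If $\gamma<\gamma_k$, the set $\Theta$ occurs as well.
\end{cor}

The first thresholds are $\gamma_2=1$, $\gamma_3=3/4$ and $\gamma_4=2/3$. They compare two lengths. Near a set where $|\nabla g|=O(\dist^{k-1})$, the drift can bring the iterate only to distance about $t_n^{-1/(k-2)}$ by step $n$. The remaining noise has size $(\sum_{i\ge n}\epsilon_i^2)^{1/2}$. Late crossings become possible when the second length exceeds the first.

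For $C^\infty$ losses the criterion has no gap. All limit sets are one-sided if and only if $\sum\epsilon_n^2t_n^a<\infty$ for some $a>0$. The admissible schedule $\epsilon_n=1/(\sqrt n\log(n+1))$ fails this test.

\subsection{Limit sets of AdaGrad}

For AdaGrad we use additive noise, with Gaussian noise as the main example.

\begin{assum}\label{a4}
The $w_n$ are i.i.d.\ and centered, with a density and a finite third moment.
\end{assum}

The effective steps are then of order $n^{-1/2}$. Their squares are not summable, so Lemma~\ref{basic} does not apply. Their cubes are summable, and this gives a second-order substitute.

\begin{lem}\label{drift}
Let Assumption~\ref{a4} hold and let $\nabla g$ be bounded. Let $V$ be bounded below, with bounded gradient and Lipschitz Hessian. For $n\ge2$ put $\bar\eta_n=\alpha_0/\sqrt{S_{n-1}}$ and
\[
A_n=-\bar\eta_n\nabla V(\theta_n)\cdot\nabla g(\theta_n)+\tfrac12\bar\eta_n^2\,\E[G_n^\top\nabla^2V(\theta_n)G_n\mid\F_{n-1}].
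\]
Then $\bar\eta_n\asymp n^{-1/2}$ almost surely. Almost surely on $\{\sum A_n^+<\infty\}$, the sequence $V(\theta_n)$ converges and $\sum A_n^-<\infty$.
\end{lem}

\begin{proof}
Expand $|G_i|^2$. The cross terms have sum $o(n)$ by the martingale strong law, so $S_n\asymp n$. Since $0\le\bar\eta_n-\alpha_0/\sqrt{S_n}\le\bar\eta_n^3|G_n|^2/(2\alpha_0^2)$, Taylor's formula gives
\[
\E[V(\theta_{n+1})\mid\F_{n-1}]\le V(\theta_n)+A_n+C\bar\eta_n^3 .
\]
Now apply the theorem of \citet{RS}: if non-negative adapted sequences satisfy $\E[Y_{n+1}\mid\mathcal G_n]\le Y_n+\beta_n-\zeta_n$, then $Y_n$ converges and $\sum\zeta_n<\infty$ almost surely on $\{\sum\beta_n<\infty\}$.
\end{proof}

On bounded trajectories the same expansion gives $|G_n|^2/S_n\to0$, so the limit set is a continuum. Nothing more holds in general.

\begin{thm}\label{t4}
Let $K$ be any continuum. For any $\alpha_0$, initial point, and noise satisfying Assumption~\ref{a4}, there is a coercive $C^\infty$ loss that satisfies Assumption~\ref{a1}, has zero set $K$, and on which AdaGrad has $\Lambda=K$ almost surely.
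\end{thm}

This loss has infinitely many stationary plateaus, whereas the AdaGrad theorem of \citet{JXH} assumes finitely many stationary components. The difference from mSGD persists under their assumptions. On the loss $\psi_0$ of Appendix~C, the stationary set is one closed ball, and AdaGrad accumulates at every point of it.

\section{Conclusion and Future Work}

The common conclusion ``a connected set of stationary points'' covers three strictly nested classes. These are the one-sided continua for mSGD with polynomial steps on $C^\infty$ losses, the nowhere dense continua for mSGD with general Robbins--Monro steps, and all continua for AdaGrad. We have not decided the borderline case $\gamma=\gamma_k$ for finite $k$. For fixed $\gamma<\gamma_k$, we have shown that new limit sets appear but have not classified them.

\appendix

\section{Appendix Outline}

Appendix~B treats mSGD. It states the auxiliary lemmas, outlines the arguments, and then proves the lemmas and Theorems~\ref{t1}--\ref{t3}. Appendix~C does the same for AdaGrad. The positive constants $c$ and $C$ may change from line to line.

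\section{Limit sets of mSGD}

\begin{lem}[{\citealp[Theorems III.2, IV.3, IV.4 and their corollaries]{HW}}]\label{dim}
Let $E\subset\R^N$ be a countable union of compact sets, each lying in a $C^1$ hypersurface and having empty interior in it. Then $E$ has topological dimension at most $N-2$. Consequently, for every connected open set $U$, the set $U\setminus E$ is connected and dense in $U$.
\end{lem}

\begin{lem}\label{small}
Let $E$ be closed, and let $\kappa$ be a positive function on $\R^N\setminus E$ that is bounded away from zero on compact subsets. There is a $C^\infty$ function $g_0\ge0$ with Lipschitz gradient and zero set $E$, such that $|\nabla g_0|\le\kappa$ off $E$.
\end{lem}

\begin{lem}\label{ray}
Let $K=\partial U$ be one-sided. For each $r>0$, the collar $\{x\in U:\dist(x,K)<r\}$ is connected. There is a smooth embedded curve $c:[0,\infty)\to U$ with $\dist(c(s),K)\to0$ that accumulates at every point of $K$.
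\end{lem}

\begin{lem}\label{hop}
Let $\ell=|x-x'|\in(0,1)$ and $0<r'\le r\le\ell/10$. Let $Q$ be the closed $r$-neighborhood of the segment $[x,x']$. There are numbers $\eta_*>0$ and $0<\tau\le C_0\ell^{3/2}$, with $C_0$ absolute, a non-negative $\varphi\in C_c^\infty(B(x,r))$, and $u\in C^\infty$ with $|\nabla u|\le1$, that have the following property.

Let $\eta\le\eta_*$, and let $|\nabla g-\eta\nabla\varphi|\le\eta^2$ on $Q$. Start \eqref{zD} from $|z-x|\le r/20$ and $|D|\le r/4$. Run it for $\lceil\tau/\eta^2\rceil$ steps with $\eta_n=\eta$ and $w_n=\xi_n\nabla u(\theta_n)$, where the $\xi_n$ are independent uniform signs. With probability at least $1-\ell^2$, all $\theta_n$ lie in $Q$, and at the end $|z-x'|\le r'/20$ and $|D|\le r'/4$.
\end{lem}

For $g\in C^k$, call $x$ a \emph{ridge point} if there are $p\in\{2,\dots,k-1\}$ and a $C^2$ hypersurface $H\ni x$ such that, at every point of $H$, $\nabla^jg=0$ for $1\le j<p$ and $\nabla^pg\ne0$.

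\begin{lem}\label{ridge}
For each fixed ridge point $x$, the event $\mathcal B\cap\{x\in\Lambda,\ \Lambda\ne\{x\}\}$ has probability zero.
\end{lem}

\subsection{Proof Outline of Theorems 1--3}

Step 1: Lemma~\ref{basic}, applied to bump functions, excludes interior points of $\Lambda$.

Step 2: A nowhere dense set has holes everywhere. We put a hill in one hole and let the noise carry the iterate to the next, while the hill prevents retreat. The noise is switched off on arrival. A hop of length $\ell$ uses only $O(\ell^{3/2})$ of the budget $\sum\eta_n^2$, so an infinitely long journey is affordable. Transport by state-dependent noise is an idea from physics \citep{But}.

Step 3: Under \eqref{cond}, the iterates eventually stop crossing the part of $\Lambda$ where $g$ is flat to order $k-1$. By Lemmas~\ref{dim} and~\ref{ridge}, the rest of $\Lambda$ is too thin to separate anything.

Step 4: A slow channel along the curve of Lemma~\ref{ray} realizes any one-sided continuum. To realize $\Theta$, we use channels that alternate between its two chambers. Each ends so close to the disk that the noise completes the crossing.

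\subsection{Proof of Lemma~\ref{basic}}

On $\mathcal B$ the conditional second moments of $G_n$ are bounded. Hence $\sum\eta_nw_n$ converges and $\sum\eta_n^2|G_n|^2<\infty$. By \eqref{zD}, also $\sum|D_n|^2<\infty$. This gives part 1. Next,
\[
W(z_{n+1})-W(z_n)=-\eta_n\nabla W(\theta_n)\cdot G_n+O(|D_n|^2+\eta_n^2|G_n|^2).
\]
The errors are summable, the martingale $\sum\eta_n\nabla W(\theta_n)\cdot w_n$ converges, and $W(\theta_n)-W(z_n)\to0$. This gives part 2.

Under the hypothesis of part 3, $\sum t_n^b\eta_nw_n$ converges and $t_n^b\eta_n(1+|G_n|)\to0$. Summation by parts gives $\sum_{i\ge n}\eta_iw_i=o(t_n^{-b})$. Since $t_{n+1}/t_n\to1$, \eqref{zD} gives $D_n=o(t_n^{-b})$. \qed

For later use, note that with Gaussian noise and $|\nabla g|\le1$, equation \eqref{y} holds with no boundedness assumption, and
\begin{equation}\label{rho}
|D_n|,\ |\theta_n-y_n|\le\rho_n:=\sum_{i<n}\alpha^{n-i}\eta_i(1+|w_i|)+\Big|\sum_{i\ge n}\eta_iw_i\Big|\to0\quad\text{a.s.}
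\end{equation}
Neither $\rho_n$ nor the Gaussian vector $y_1=\theta_1-\sum\eta_iw_i$ depends on $g$.

\subsection{Proof of Lemma~\ref{small}}

Cover $\R^N\setminus E$ by open balls $B_1,B_2,\dots$ whose closures avoid $E$. Let $\chi_l\ge0$ be smooth and positive exactly on $B_l$. Take $g_0=\sum c_l\chi_l$, with $c_l>0$ and $c_l\|\chi_l\|_{C^{l+1}}\le2^{-l}\min(1,\inf_{B_l}\kappa)$. \qed

\subsection{Proof of Lemma~\ref{ray}}

Let $U'$ be the union of $\{\dist(\cdot,K)<r\}$ and all components of $\R^N\setminus K$ other than $U$. The sets $U$ and $U'$ are open and connected, and they cover $\R^N$. Since $H_1(\R^N)=0$, the Mayer--Vietoris sequence shows that the collar $U\cap U'$ is connected.

Let $a_j\in K$ be a sequence all of whose tails are dense in $K$. Let $c_0:[0,\infty)\to U$ be a regular parametrization of the half-open segment from a point of $U$ to a nearest point of $K$, and put $s_0=1$. Given $c_{j-1}$ and $s_{j-1}$, choose a collar $V_j$ of width at most $1/j$, inside the previous collar, that misses $c_{j-1}([0,s_{j-1}])$. Choose $s_j>s_{j-1}+1$ with $c_{j-1}([s_j,\infty))\subset V_j$.

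Since $V_j$ is connected and $a_j\in\partial U$, some diffeomorphism $\Phi_j$ compactly supported in $V_j$ moves $c_{j-1}(s_j)$ to within $1/j$ of $a_j$. Put $c_j=\Phi_j\circ c_{j-1}$. The curves $c_i$ with $i\ge j$ agree on $[0,s_j]$ and map $[s_j,\infty)$ into $V_j$. Their limit is therefore a proper injective immersion into $U$ with the required properties. \qed

\subsection{Proof of Lemma~\ref{hop}}

Write points as $x'+Re$ with $|e|=1$, and let $e_0$ be the direction of $x$. Points of $\overline B(x,r/20)$ have $|R-\ell|\le r/20$ and $|e-e_0|\le r/(10\ell)$. Set $\varphi=Ah(R)\chi(e)$, where $A$ is large and $h,\chi\ge0$ are smooth, with the following properties:
\begin{itemize}
\item $\chi=1$ for $|e-e_0|\le r/(5\ell)$, and $\chi=0$ for $|e-e_0|\ge r/(4\ell)$;
\item $h$ is supported in $|R-\ell|\le r/2$, with $h'\ge0$ for $R\le\ell+r/4$ and $h'\ge1$ on $[\ell,\ell+r/4]$.
\end{itemize}
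Let $\kappa=r'/40$ and $\kappa'=\kappa\ell^2/4$. Take a radial $u$ with $\nabla u=b(R)e$, where $b$ rises smoothly from $0$ on $[0,\kappa]$ to $1$ on $[\kappa+\kappa',\infty)$.

Consider first $dX=-\nabla\varphi(X)\,dt+\nabla u(X)\,dB$, with a scalar Brownian motion $B$ and $|X_0-x|\le r/20$. The solution stays on its ray from $x'$, and
\[
dR=-Ah'(R)\,dt+b(R)\,dB,\qquad R\ge\kappa .
\]
Let $\tau=m\ell^2$ for an integer $m$. There are three ways to fail.

First, $R$ may reach $\ell+r/4$ before time $\tau$. This requires $B_t-B_{t'}\ge r/5+A(t-t')$ for some $t'<t\le\tau$. The probability of this tends to $0$ as $A\to\infty$.

Second, $R$ may stay in $(\kappa+\kappa',\ell+r/4)$ until time $\tau$. The drift there is non-positive, so $m$ consecutive increments of $B$ over time $\ell^2$ must all exceed $-2\ell$. This has probability at most $0.98^m$, which is at most $\ell^2/4$ for some $m=O(\log(2/\ell))$.

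Third, $R$ may return to $2\kappa$ after reaching $\kappa+\kappa'$. In that range $R-\kappa$ is a non-negative martingale, so this has probability at most $\kappa'/\kappa=\ell^2/4$.

Fix $m$, and then $A$. We have $\tau\le C_0\ell^{3/2}$. With probability at least $1-3\ell^2/4$, the path stays at distance less than $r/2$ from $[x,x']$ until time $\tau$, and $|X_\tau-x'|<r'/20$. This is an open set of paths.

We turn to the discrete process, counting steps from the start of the hop. The event in the lemma depends only on $\nabla g$ in $Q$, so we may replace this vector field by $\eta\nabla\varphi$ outside $Q$. Then \eqref{zD} gives $|D_n|\le\alpha^nr/4+C\eta$. The increments of $z_n$ are $O(\eta)$. Their conditional mean and covariance, divided by $\eta^2$, are $-\nabla\varphi(z_n)$ and $\nabla u\nabla u^\top(z_n)$ up to $O(|D_n|+\eta)$.

Processes with vanishing jumps, whose integrated drift and covariance converge in this way to those of a well-posed diffusion, converge to it in law \citep[Theorem 7.4.1]{EK}. So $z_{\lceil t/\eta^2\rceil}$ converges in law to $X_t$ along any sequence $\eta\to0$ of admissible data with convergent starting points. The portmanteau theorem and compactness of the starting ball give a uniform $\eta_*$. For small $\eta$, the bound on $D_n$ gives $\theta_n\in Q$ and the final bound on $D$. \qed

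\subsection{Proof of Lemma~\ref{ridge}}

Near $x$, write points as $\theta=q+d\,\nu(q)$, where $q\in H$, $\nu$ is the unit normal, and $d$ is the signed distance. The gradient $\nabla d=\nu(q)$ is Lipschitz. Differentiating $\nabla^{p-1}g=0$ along $H$ and using symmetry gives $\nabla^pg(q)=p!\,A(q)\nu(q)^{\otimes p}$, where $A$ is continuous and nonzero. Since $g\in C^{p+1}$,
\[
g(\theta)=g(x)+A(q)d^p+O(|d|^{p+1}),\qquad \nabla g(\theta)=pA(q)d^{p-1}\nu(q)+O(|d|^p).
\]
In particular, the level set $\{g=g(x)\}$ coincides with $H$ near $x$. Put $V=\operatorname{sgn}(A)d^2$ if $p$ is even, and $V=\operatorname{sgn}(A)d|d|$ if $p$ is odd. Then $\nabla V$ is Lipschitz and $\nabla V\cdot\nabla g\ge c|d|^p$ near $x$.

On a compact piece of $H$ around $x$, let $\pi(q)=-|q-x|^2$, and let $Y(q)$ be its tangential gradient. The field $Y$ is Lipschitz. Because $\nu(q)\cdot(q'-q)=O(|q'-q|^2)$, we also have
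\[
\pi(q')-\pi(q)-Y(q)\cdot(q'-q)=O(|q'-q|^2).
\]
By Whitney's theorem \citep[Chapter VI, Theorem 4]{St}, these two conditions allow $\pi$ to be extended to $\R^N$ with a Lipschitz gradient that equals $Y$ on this piece. Then $\nabla\pi(\theta)\cdot\nu(q)=O(|d|)$, so $\nabla\pi\cdot\nabla g=O(|d|^p)$. For large $C$, the function $W=\pi+CV$ therefore satisfies $\nabla W\cdot\nabla g\ge0$ near $x$. Cut it off farther away, so that Lemma~\ref{basic}(2) applies.

Suppose that $x\in\Lambda\ne\{x\}$. By Theorem~\ref{t1}(a), whose proof below uses only Lemma~\ref{basic}, $g$ is constant on $\Lambda$. So $\Lambda\subset H$ near $x$. For small $r$, there are arbitrarily late stretches of the trajectory that start on entering $B(x,r)$, stay inside it, and end at points tending to $x$. Since $\theta_{n+1}-\theta_n\to0$, their starting points accumulate at some $x'\in\Lambda\cap H$ with $|x'-x|=r$. Lemma~\ref{basic}(2) gives $0=W(x)\le W(x')=-r^2$, a contradiction. \qed

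\subsection{Proof of Theorem~\ref{t1}}

\textbf{Part (a).} The iterates are bounded and $\theta_{n+1}-\theta_n\to0$, so $\Lambda$ is a continuum. Lemma~\ref{basic}(2) with $W=g$ shows that $\sum\eta_n|\nabla g(\theta_n)|^2<\infty$ and that $g(\theta_n)$ converges. We also apply that lemma to a countable family of smooth bumps $W$, one positive exactly on each rational open ball.

Suppose that $x\in\Lambda$ and $\nabla g(x)\ne0$. Take a ball containing $x$ on whose closure $\nabla g\ne0$. Its bump satisfies $|\nabla W\cdot\nabla g|\le C|\nabla g|^2$, so $W(\theta_n)$ converges, necessarily to $W(x)>0$. The iterates then eventually stay in the ball. As $\sum\eta_n=\infty$, this contradicts $\sum\eta_n|\nabla g(\theta_n)|^2<\infty$.

Suppose that $\Lambda$ contains a rational ball. Then $\nabla g=0$ on that ball, so its bump has $\nabla W\cdot\nabla g\equiv0$. Hence $W(\theta_n)$ converges, although $W$ is not constant on $\Lambda$. This is impossible.

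\textbf{Part (b).} We may assume $\delta<1$. Fix a point of $K$. For each $j$, choose a polygonal loop based at that point which lies in the connected open set $\{\dist(\cdot,K)<1/j\}$ and passes within $1/j$ of every point of $K$. Concatenate the loops, subdivide them finely, and perturb the vertices. Since $K$ is nowhere dense, we obtain distinct points $x_i\notin K$, no three collinear, whose limit set is $K$, with
\[
\ell_i=|x_{i+1}-x_i|,\qquad \sum_i\ell_i^{3/2}\le\delta .
\]
The set $K\cup\bigcup_{l>i}[x_l,x_{l+1}]$ is closed and misses $x_i$. Choose $r_i\downarrow0$ with $r_i\le\ell_i/10$ and with $3r_i$ less than the distance from $x_i$ to this set. Lemma~\ref{hop}, applied to $(x_i,x_{i+1},r_i,r_{i+1})$, gives $Q_i,\tau_i,\eta_{*,i},\varphi_i,u_i$. The support of $\varphi_i$ misses $K$ and every $Q_l$ with $l>i$.

Put $h_0=1$, and choose a decreasing positive sequence $h_i$ with
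\[
h_i\le\min(\eta_{*,i},\tau_i),\qquad h_i\|\varphi_i\|_{C^{i+1}}\le2^{-i-1}h_{i-1}^2 .
\]
Each compact subset of $\R^N\setminus K$ meets finitely many $Q_l$. So Lemma~\ref{small} gives $g_0$ with zero set $K$ and $|\nabla g_0|\le h_l^2/2$ on each $Q_l$. The loss $g=g_0+\sum h_i\varphi_i$ is smooth, satisfies Assumption~\ref{a1}, and has zero set $K$. On $Q_l$ it satisfies $|\nabla g-h_l\nabla\varphi_l|\le h_l^2$.

Start at $x_1$. Phase $i$ consists of $\lceil\tau_i/h_i^2\rceil$ steps with $\eta_n=h_i$ and $w_n=\xi_n\nabla u_i(\theta_n)$. It adds at least $1$ to $\sum\eta_n$ and at most $2\tau_i$ to $\sum\eta_n^2$, so Assumption~\ref{a3} holds. All hops succeed with probability at least $1-\sum\ell_i^2\ge1-\delta$. In that case the iterates lie in $Q_i$ throughout phase $i$, and so $\Lambda=K$. \qed

\subsection{Proof of Theorem~\ref{t2}}

\textbf{Part (a).} A point is one-sided, so assume that $\Lambda$ is not a point. Put $b=1/(k-2)$ and
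\[
Z=\{x\in\Lambda:\nabla^jg(x)=0\text{ for }1\le j\le k-1\}.
\]

We first show that $\Lambda\subset\overline U$ for some component $U$ of $\R^N\setminus Z$. This is trivial if $Z$ is empty. Otherwise, Taylor's formula gives $|\nabla g(\theta_m)|\le C|\theta_m-x|^{k-1}$ for all $m$ and all $x\in Z$. Fix $\delta>0$ with $C2^{k-1}\delta^{k-2}\le b$. By Lemma~\ref{basic}(3), there is $n_0$ such that $|\theta_m-y_m|$ and $|\theta_m-y_{m+1}|$ are at most $\delta t_{m+1}^{-b}$ for all $m\ge n_0$.

If $m\ge n_0$, $x\in Z$ and $|y_{m+1}-x|\le\delta t_{m+1}^{-b}$, then \eqref{y} and $b(k-1)=b+1$ give
\[
|y_m-x|\le\delta t_{m+1}^{-b}+C\eta_m(2\delta t_{m+1}^{-b})^{k-1}
\le\delta\big(t_{m+1}^{-b}+b\eta_mt_{m+1}^{-b-1}\big)\le\delta t_m^{-b}.
\]
Thus a bound $|y_n-x|\le\delta t_n^{-b}$ propagates backwards to $n_0$, with the same $x$. If $\dist(y_n,Z)\le\delta t_n^{-b}$ held infinitely often, we would have $|y_m-y_{m'}|\le\delta(t_m^{-b}+t_{m'}^{-b})$ for all $m,m'\ge n_0$. Then $\Lambda$ would be a point.

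Hence $\dist(y_n,Z)>\delta t_n^{-b}\ge|\theta_n-y_n|$ for large $n$. Since $\nabla g$ is Lipschitz and vanishes on $Z$, eventually
\[
|y_{n+1}-y_n|\le C\eta_n\dist(y_n,Z)<\dist(y_n,Z).
\]
So the $y_n$ eventually stay in one component $U$ of $\R^N\setminus Z$, and $\Lambda\subset\overline U$.

Next we show that $\Lambda\setminus Z$ satisfies the hypothesis of Lemma~\ref{dim}. For $2\le p\le k-1$, let $\Lambda_p$ be the set of points of $\Lambda$ where the first nonzero derivative of $g$ has order $p$. For each partial derivative $f$ of $g$ of order $p-1$, the set $H_f=\{f=0,\ \nabla f\ne0\}$ is a deterministic $C^2$ hypersurface. These finitely many hypersurfaces cover $\Lambda_p$.

Fix a countable dense subset of each $H_f$. If $\Lambda_p$ contained a nonempty open subset of $H_f$, that subset would consist of ridge points and would contain one of the fixed points. Lemma~\ref{ridge} excludes this almost surely. So each $\sigma$-compact set $\Lambda_p\cap H_f$ has empty interior in $H_f$.

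By Lemma~\ref{dim}, $U\setminus\Lambda$ is connected and dense in $U$. The component of $\R^N\setminus\Lambda$ that contains it has all of $\Lambda$ in its closure. Its boundary is therefore $\Lambda$.

\textbf{Part (b).} Take $c$ from Lemma~\ref{ray}. Choose a smooth positive width $\omega(s)\to0$ so that
\[
O=\{c(s)+v:\ s>0,\ v\perp c'(s),\ |v|<2\omega(s)\}\subset U
\]
is a tubular neighborhood on which $\omega(s)|\nabla s|\le1$. On $O$ define $\beta=|v|^2/\omega(s)^2$ and $f=s-\beta$.

The gradient of $f$ never vanishes. On the curve it equals $\nabla s$, and off the curve $f$ has a nonzero derivative in the direction $v$. Where $\beta=1$ we have $|\nabla\beta|\ge2/\omega>|\nabla s|$, so $\nabla f\cdot\nabla\beta<0$. Thus $\nabla f$ points strictly into the tube $\{\beta\le1\}$.

For $j\ge2$ let $T_j=\{\beta\le1,\ j\le f\le j+1\}$, and let $O'=\{s>3/2,\ \beta<2\}$. By compactness there is $\delta_j\in(0,1]$ with the following property. If $y\in T_j$, $|\theta-y|\le\delta_j$, $0\le h\le\delta_j$ and $y'=y+h\nabla f(\theta)$, then $\theta$ and $[y,y']$ lie in $O'$, and
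\begin{equation}\label{step}
|f(\theta)-f(y)|\le1,\qquad\beta(y')\le1,\qquad \delta_jh\le f(y')-f(y)\le h/\delta_j .
\end{equation}
For the middle inequality, $\beta$ decreases along the step when $\beta(y)$ is near $1$, and otherwise the step is too short to reach $\{\beta=1\}$.

Choose $r$ with $\overline B(c(9/4),2r)\subset\{\beta<1,\ 2<f<5/2\}$, and let $p=\P(|y_1-c(9/4)|\le r)>0$. Fix $\delta\in(0,1)$. By \eqref{rho}, there are $n_2<n_3<\cdots$ such that the event
\[
E=\{|y_1-c(9/4)|\le r\}\cap\bigcap_{j\ge2}\Big\{\sup_{n\ge n_j}\rho_n\le\delta_j\Big\}
\]
has probability at least $(1-\delta)p$.

We now define the loss. Let $F$ be smooth, with $F=0$ on $[0,\infty)$ and $-1\le F'<0$ on $(-\infty,0)$. Let $\chi\ge0$ be smooth on $O$, equal to $1$ on $O'$, and supported in $\{s\ge1,\ \beta\le3\}$. Each $\chi F(f-i)$ has compact support in $O$. Let $g_0$ be given by Lemma~\ref{small} for the closed set $\overline{O'}=K\cup\{s\ge3/2,\ \beta\le2\}$. Put
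\[
g=g_0+\sum_{i\ge2}a_i\,\chi F(f-i).
\]
Take $g_0$ and the $a_i>0$ so small that the series converges in every $C^l$ norm, $|\nabla g|\le\min(1,r/t_{n_2})$, and $\eta_1\sum_{i\ge j}a_i\le\delta_j/(2n_{j+1})$ for all $j\ge2$. The zero set of $g$ is $K$.

Work on $E$. By \eqref{y}, $y_{n_2}$ lies in $\{\beta<1,\ 2<f<5/2\}$. If $y_n\in T_j$ and $n\ge n_j$, then
\[
y_{n+1}=y_n+h_n\nabla f(\theta_n),\qquad h_n=\eta_n\sum_{i\ge j}a_i|F'(f(\theta_n)-i)|\le\frac{\delta_j}{2n_{j+1}} .
\]
By \eqref{step}, the next point is in the tube, and $f$ increases by at most $1/(2n_{j+1})$. The sequence enters $T_j$ with $f<j+1/2$, so it cannot enter $T_{j+1}$ before step $n_{j+1}$. By induction it stays in the tube forever. It leaves each $T_j$, because $h_n/\eta_n$ is bounded below there and $\sum\eta_n=\infty$.

Thus $s(y_n)\to\infty$, and the polygonal path through the $y_n$ passes within $2\omega(s)$ of $c(s)$ for every large $s$. Since $y_{n+1}-y_n\to0$, we get $\Lambda=K$ on $E$. Finally, if $\theta_1=c(9/4)$, then $p\to1$ as $\sigma\to0$, and $\delta$ is arbitrary. Without noise, $E$ is then certain. \qed

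\subsection{Proof of Theorem~\ref{t3}}

Let $U_j$ be the upper open half-ball for odd $j$, and the lower one for even $j$. Then $\Theta=\partial U_1\cup\partial U_2$. We construct $g=\sum_j\varphi_j$, with non-negative $\varphi_j\in C_c^\infty(U_j)$ and $\|\varphi_j\|_{C^{k_j}}\le2^{-j}$, where $k_j=\min(k,j+2)$. Let $\theta^j_n$ be the iterates on $\varphi_1+\dots+\varphi_j$. All these runs use the same noise, so \eqref{rho} holds for all of them.

\textbf{The arcs.} Stage $j$ uses a smooth embedded arc $c_j$ in $U_j$ that joins two points $e_{j-1}\ne e_j$ of the open equatorial disk. Near both ends it is straight and perpendicular to the disk. It lies in a collar of $\partial U_j$ of width at most $1/j$ that misses the supports of $\varphi_{j-2},\varphi_{j-4},\dots$, and it passes within $1/j$ of every point of $\partial U_j$.

To obtain such an arc, start with a small U-shaped arc at $e_{j-1}$. Move finitely many of its points to the required places by a diffeomorphism compactly supported in the collar. This is possible because the collar is connected (Lemma~\ref{ray}) and $N\ge2$. Note that $c_{j+1}$ can be chosen before $\varphi_j$.

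Let $\ell$ be the length of $c_j$, and extend it slightly along straight lines at both ends. Near the arc, let $s$ be the arclength coordinate of the nearest point and $d$ the distance to the arc. Choose $r=r_j\le1/j$ so that these coordinates are valid for $d\le3r$ and $-3r\le s\le\ell+3r$. We also require that the straight ends are longer than $4r$, and that $\{0<s<\ell,\ d\le3r\}$ lies in $U_j$ and misses the earlier supports.

\textbf{The induction.} We maintain decreasing events $E_j$ on which $\theta^j_n$ converges to a point of $U_{j+1}\cap B(e_j,r_{j+1})$. Since $\theta^0_n\to y_1$, which is Gaussian, we can start with $\P(E_0)>0$. In stage $j$ we discard events of total probability at most $2^{-j-1}\P(E_0)$. Let $p$ be the limit of $\theta_n^{j-1}$, and choose $c_{j+1}$ and $r_{j+1}$.

Let $\psi\ge0$ be smooth, supported in $(4r,\ell-4r)$, and equal to $1$ on some interval. Define
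\[
f=\ell-s+A\psi(s)d^2 .
\]
We have $\nabla s\perp\nabla d^2$, and $\psi'=0$ wherever $\psi=0$. Hence $\nabla f\ne0$. Along the flow of $-\nabla f$, the derivative of $d^2$ is $-4A\psi d^2$, and that of $s$ is $|\nabla s|^2$ wherever $\psi'=0$. So every flow line from $\{0\le s\le r,\ d\le r\}$ traverses the tube and reaches $s=\ell+r$ in bounded time. It spends a time in $\{\psi=1\}$ that is bounded below independently of $A$. Fix $A$ so large that it enters the final straight part with $d\le r_{j+1}/4$. In that part, $f$ is the signed distance to the disk, positive in $U_j$.

After discarding a small event, $s(p)\ge2\kappa$ for some constant $\kappa>0$. Let $\chi\ge0$ be a smooth cutoff that equals $1$ on $\{\kappa\le s\le\ell+2r,\ d\le2r\}$ and is supported in the part of the tube where $s\ge\kappa/2$.

Put $q(T)=\sum_{t_n\ge T}\eta_n^2$. By hypothesis, there are $0<a<a_1<a_2$ with $\sum\eta_n^2t_n^a=\infty$ and $(k_j-2)a_2<2$. Dyadic summation shows that $T^{a_1}q(T)$ is unbounded along powers of two. Taking record values, we find arbitrarily large $T$ with
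\[
q:=q(T)\ge T^{-a_1},\qquad q(T/2)\le2^{a_1}q .
\]
Limits in $T$ are taken along these values. Since the steps are non-increasing,
\begin{equation}\label{eta}
\eta_n\le Cq/T\qquad\text{whenever }t_n\ge2T/3 .
\end{equation}
Set $\mu=T^{-a_2/2}=o(\sqrt q)$ and $\lambda=(\log T)^2/T$. Let $Q$ be smooth and zero on $(-\infty,1]$, with $0\le Q''\le1$ and $Q''=1$ on $[2,\infty)$. Define
\[
P(x)=\lambda\mu^2Q(x/\mu),\qquad \varphi_j=\chi P(f).
\]
Then $\lambda(x-2\mu)_+\le P'(x)\le\lambda x_+$. The support of $\varphi_j$ is compact in $U_j$, and $\|\varphi_j\|_{C^{k_j}}\le C\lambda\mu^{2-k_j}\to0$ as $T\to\infty$.

\textbf{The tour.} Fix a small $\delta>0$. Choose $m_j>m_{j-1}$ so that, after discarding a small event, $\rho_n\le\delta$ and $|\theta^{j-1}_n-p|\le\delta$ for all $n\ge m_j$. As $T\to\infty$, the first $m_j$ iterates of run $j$ converge to those of run $j-1$, uniformly in the noise. So for large $T$,
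\begin{equation}\label{close}
|\theta^j_n-\theta^{j-1}_n|\le\min(\delta,2^{-j})\qquad(n\le m_j).
\end{equation}
We drop the superscript $j$. For $n\ge m_j$, as long as the run follows the tube, \eqref{y} reads
\[
y_{n+1}=y_n-h_n\nabla f(\theta_n),\qquad h_n=\eta_nP'(f(\theta_n))\in[0,\delta].
\]
This is Euler's scheme with errors of order $\delta$. By Gronwall's inequality, $y_n$, $z_n$ and $\theta_n$ stay within $C\delta$ of the flow line from $p$, evaluated at time $\sum_{m_j\le i<n}h_i$. The constant does not depend on $\delta$ or $T$.

Since $h_n=0$ when $f(\theta_n)\le0$, the run goes at most $C\delta$ past the disk. For small $\delta$ it therefore stays where $\chi=1$ and meets no earlier support. Also $\sum h_n\le C$, so the run converges to some point $p'$.

While the flow line has $f\ge r$, we have $h_n\ge\lambda\eta_nr/4$. This phase lasts an elapsed time $O(1/\lambda)=o(T)$. So for large $T$, the run has traversed the tube by time $T/2$, and it stays in the final straight part from then on.

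\textbf{The crossing.} We show that $f(p')<0$ outside an event whose probability tends to zero with $T\to\infty$. Let $\zeta_n$ be the component of $w_n$ along the constant vector $\nabla f$ of the final straight part. For $t_n\ge T/2$,
\begin{equation}\label{oned}
f(z_{n+1})=f(z_n)-\eta_nP'(f(\theta_n))-\eta_n\zeta_n .
\end{equation}
Let $n_0$ be the first index with $t_{n_0}\ge3T/4$. Define $X_{n_0}=0$ and $X_{n+1}=(1-\lambda\eta_n)X_n-\eta_n\zeta_n$. Subtract this from \eqref{oned} and use $P'(f(\theta_n))\ge\lambda(f(z_n)-|D_n|-2\mu)$. For $t_n\ge T$ we obtain
\[
f(z_n)\le X_n+Ce^{-\lambda T/5}+2\mu+\sup_{i\ge n_0}|D_i| .
\]
The two middle terms are $o(\sqrt q)$. By \eqref{eta}, $\E X_n^2\le Cq/(\lambda T)=o(q)$. By \eqref{zD} and \eqref{eta},
\[
\sum_{i\ge n_0}\E|D_i|^4\le C\sum_{t_i\ge2T/3}\eta_i^4+C\alpha^{cT}\le Cq^3/T^2+C\alpha^{cT}=o(q^2).
\]
So at any deterministic index with $t_n\ge T$, the upper bound for $f(z_n)$ is $o(\sqrt q)$ in probability.

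Since $P'\ge0$, equation \eqref{oned} also gives $f(p')\le f(z_n)-\sum_{i\ge n}\eta_i\zeta_i$. These tail sums, divided by $\sigma\sqrt q$, have the joint law of a Brownian motion $B$ at the times $q^{-1}\sum_{i\ge n}\eta_i^2$. By \eqref{eta}, these times fill $[0,1]$ with mesh tending to zero. For every fixed $J$, it follows that the probability of $f(p')\ge0$ on the retained event has upper limit at most
\[
\P\Big(\max_{1\le i\le J}B_{i/J}\le0\Big).
\]
This tends to $0$ as $J\to\infty$.

Fix $T$ large and discard the event $f(p')\ge0$. On what remains, $-C\delta\le f(p')<0$ and $d(p')\le r_{j+1}/4+C\delta$. Thus $p'\in U_{j+1}\cap B(e_j,r_{j+1})$, provided $\delta$ was small enough. This defines $E_j$. In the next stage we also require $t_{m_{j+1}}\ge T$, so that the tour is complete by step $m_{j+1}$.

\textbf{The limit.} The loss $g=\sum\varphi_j$ is $C^k$ and satisfies Assumption~\ref{a1}, and $\P(\bigcap E_j)\ge\P(E_0)/2$. By \eqref{close}, its iterates satisfy $|\theta_n-\theta^j_n|\le2^{-j}$ for $n\le m_{j+1}$. On $\bigcap E_j$, the set $\{\theta_n:m_j\le n\le m_{j+1}\}$ is therefore within Hausdorff distance $O(1/j)$ of $\partial U_j$. Hence $\Lambda=\Theta$. \qed

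\section{Limit sets of AdaGrad}

The following lemma is a boundary principle for limit sets. Its barrier function is modeled on the one in Hopf's lemma for elliptic equations.

\begin{lem}\label{hopf}
Let Assumption~\ref{a4} hold and let $\nabla g$ be bounded. Almost surely on $\mathcal B$, there are no points $x\in\Lambda$ and $p\ne x$ with both of these properties:
\begin{enumerate}
\item the ball $B(p,|x-p|)$ misses $\Lambda$;
\item $\nu\cdot\nabla g(y)\ge0$ for all $y$ near $x$ and all $\nu$ near $x-p$.
\end{enumerate}
\end{lem}

\subsection{Proof Outline of Theorem 4}

Step 1: We build a staircase that descends to $K$. Its steps are climbed only finitely often.

Step 2: By Lemma~\ref{hopf}, the limit set cannot end inside a plateau or at the top of a step. It therefore reaches every level. On a finite staircase it fills the bottom.

Step 3: We make each new step so low that the iterates tour $K$ before it affects them.

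\subsection{Proof of Lemma~\ref{hopf}}

For rational $p'$ and $\varrho$, put $u(y)=(\varrho^2-|y-p'|^2)_+$ and $V=-u^3$. Lemma~\ref{drift} holds for all these $V$ simultaneously. We have
\[
\nabla V=6u^2(y-p'),\qquad\nabla^2V=6u^2I-24u\,(y-p')(y-p')^\top .
\]
The noise has a density, so its covariance is nonsingular. Hence
\[
A_n\le-6\bar\eta_nu(\theta_n)^2(\theta_n-p')\cdot\nabla g(\theta_n)+\bar\eta_n^2u(\theta_n)\big(Cu(\theta_n)-c|\theta_n-p'|^2\big),
\]
with constants independent of $p'$ and $\varrho$.

Suppose that $x$ and $p$ exist. Move $p$ halfway toward $x$, so that the closed ball meets $\Lambda$ only at $x$. Choose $p'$ close to $p$, and $\varrho$ slightly larger than $|x-p'|$. Then $\Lambda\cap\overline B(p',\varrho)$ lies in an arbitrarily small neighborhood of $x$. For large $n$, either $u(\theta_n)=0$, or $\theta_n$ is in that neighborhood, where $u$ is small and property 2 applies. In both cases $A_n\le-c'\bar\eta_n^2u(\theta_n)$, for some $c'>0$.

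By Lemma~\ref{drift}, $u(\theta_n)$ converges and $\sum\bar\eta_n^2u(\theta_n)<\infty$. The limit must be $u(x)>0$. This contradicts $\sum\bar\eta_n^2=\infty$. \qed

\subsection{Proof of Theorem~\ref{t4}}

\textbf{The staircase.} Let $U_0$ be an open ball containing $K$. For $j\ge1$, choose a connected open set $U_j\supset K$ with smooth boundary, lying within $1/j$ of $K$, with $\overline{U_j}\subset U_{j-1}$. For example, take a function from Lemma~\ref{small} with zero set $K$, a small regular value, and the component of the strict sublevel set that contains $K$.

Let $f_j$ be the signed distance to $\partial U_j$, negative inside. For $j\ge1$, choose $b_j>0$ so that $f_j$ is smooth on $\{|f_j|\le2b_j\}$ and $\{f_j\le2b_j\}\subset U_{j-1}$. Put $C_j=\{0\le f_j\le b_j\}$ and $C_0=\{f_0\ge0\}$. Let $\Psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\Psi'>0$ in between. For $0\le J\le\infty$ define
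\[
\psi_0=\int_0^{f_0}\Psi(s)\,ds,\qquad\psi_j=\Psi(f_j/b_j),\qquad g^J=\psi_0+\sum_{j=1}^Jh_j\psi_j ,
\]
where $h_j>0$ and $h_j\|\psi_j\|_{C^{j+3}}\le2^{-j}$. These losses are smooth and coercive, and their derivatives of orders $1$ to $3$ are bounded. The zero set of $g^\infty$ is $K$. For now, fix $J$ and write $g=g^J$.

\textbf{The iterates do not climb.} Let $I$ be a closed interval such that $|\nabla g|$ is bounded away from zero on $g^{-1}(I)$. Let $\chi\ge0$ be smooth and non-decreasing, with bounded derivatives of orders $1$ to $3$, and with $\chi'$ supported in $I$. Since $\chi'\ge0$ and $\chi'''$ is bounded, $|\chi''|\le C\sqrt{\chi'}$. For $V=\chi(g)$ this gives
\[
A_n\le-c\bar\eta_n\chi'(g(\theta_n))+C\bar\eta_n^2\sqrt{\chi'(g(\theta_n))}\le C\bar\eta_n^3 .
\]
So $\chi(g(\theta_n))$ converges almost surely.

Taking for $I$ a half-line, and $\chi$ unbounded, shows that the iterates are bounded. Next take $I$ inside the open interval of values of $g$ on $\{0<f_j<b_j\}$, with $\chi$ non-constant. This shows that, for $1\le j\le J$,
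\begin{equation}\label{climb}
\Lambda\cap U_j\ne\emptyset\quad\Longrightarrow\quad\Lambda\subset U_j\cup C_j\subset U_{j-1}.
\end{equation}

\textbf{The iterates descend.} Lemma~\ref{hopf} has two consequences.

(i) The boundary of $\Lambda$ misses every open set on which $\nabla g=0$. Otherwise, take $p\notin\Lambda$ close to such a boundary point, and let $x$ be a nearest point of $\Lambda$ to $p$.

(ii) If $j\le J$ and $\Lambda$ meets $U_j\cup C_j$, then it meets $U_j$. Otherwise, $f_j$ attains its minimum over $\Lambda$ at some $x\in C_j$. A small ball in $\{f_j<f_j(x)\}$ touches $x$, and its center $p$ makes $x-p$ a positive multiple of $\nabla f_j(x)$. Near $x$, $\nabla g$ is a non-negative multiple of $\nabla f_j$. This contradicts Lemma~\ref{hopf}.

By (ii), $\Lambda$ meets $U_0$. Suppose that $1\le j\le J$ and that $\Lambda$ meets $U_{j-1}$ but not $U_j\cup C_j$. The gradient vanishes on the open set $U_{j-1}\setminus(U_j\cup C_j)$. By (i), $\Lambda\cap U_{j-1}$ is then both open and closed in the connected set $U_{j-1}$. So $\Lambda\supset U_{j-1}\supset U_j$, a contradiction. By induction and (ii), $\Lambda$ meets every $U_j$ with $j\le J$.

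If $J$ is finite, then $\nabla g=0$ on $U_J$, and (i) gives $\Lambda\supset U_J\supset K$ almost surely. The case $J=0$ is the example mentioned after Theorem~\ref{t4}. If $J=\infty$, then \eqref{climb} gives $\Lambda\subset K$ almost surely.

\textbf{Choice of the heights.} Suppose that $h_1,\dots,h_J$ are fixed. By the finite case there is $m_J$ such that, on the loss $g^J$, the iterates $\theta_J,\dots,\theta_{m_J}$ come within $1/J$ of every point of $K$ with probability at least $1-2^{-J}$.

Since $S_1>0$ almost surely, for almost every noise sequence the first $m_J$ iterates depend continuously on $\nabla g$, in the supremum norm, at $\nabla g^J$. So there is $\delta_J>0$ such that the same statement holds, with distance $2/J$ and probability $1-2^{1-J}$, for every loss with $\|\nabla g-\nabla g^J\|_\infty\le\delta_J$. Require $h_j\|\nabla\psi_j\|_\infty\le2^{-j}\delta_J$ for all $j>J$. This places only finitely many conditions on each $h_j$.

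The statement then holds for $g^\infty$ and every $J$. By the Borel--Cantelli lemma, $K\subset\Lambda$ almost surely. Together with $\Lambda\subset K$, this proves the theorem. \qed

\end{document}
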